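\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[top=3cm,bottom=3cm,left=2.3cm,right=2.3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Proximal methods with a bounded inner loop\\ for the latent group lasso penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares regularized by the latent $\ell_1/\ell_p$ group lasso penalty, for arbitrary overlapping groups and $1<p\le\infty$. Villa, Rosasco, Mosci and Verri obtained the rate $O(1/m^2)$ for a nested proximal method whose $m$-th inner problem is solved to accuracy $m^{-\alpha}$, with $\alpha>4$. Their inner loops grow without bound, and their constant depends on the groups. We show that both features can be removed. Four random passes over the groups per gradient evaluation give, in expectation, the bound of FISTA with an exact proximity operator, up to an absolute constant. For $p=2$ and $p=\infty$ an iteration then takes expected linear time, and for $p=2$ no variable is replicated. We also give a deterministic method which replicates no variable for any $p$. Its number of passes per iteration is polylogarithmic in the overlap, and does not depend on the accuracy, the dimension or the data. In contrast, FISTA on the replicated variables can lose the square root of the overlap.
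\end{abstract}

{\bf keywords:} Structured sparsity, latent group lasso, accelerated proximal methods, complexity\\

{\bf AMS Classification:} 65K10, 90C25, 90C60

\section{Introduction}

In many estimation problems the relevant variables are expected to form a union of a few known groups, and these groups overlap. Genes organized in pathways are the standard example. The latent group lasso penalty \cite{JOV,OJV} promotes such supports by splitting the unknown into latent vectors, one for each group, and adding up their norms. Its proximity operator has no closed form in general, so an accelerated method such as FISTA \cite{BT} cannot be applied directly. With an exact proximity operator and starting from the origin, FISTA would have error $O(\sigma\nor{x^*}^2/m^2)$ after $m$ iterations, where $\sigma$ measures the curvature of the data term and $x^*$ is a solution. We ask how much work per iteration is needed to retain this bound.

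One approach is to optimize over the latent variables, that is, to replicate each variable once for every group containing it. Let $n$ be the number of samples, $d$ the number of variables, $\tilde d$ the sum of the group sizes, and $\Delta$ the largest number of groups sharing a variable. FISTA on the replicates has an error bound which is $\Delta$ times larger, and we show that this loss occurs. Accelerated random block coordinate descent \cite{FR} avoids this factor in the number of passes. For dense data, however, each of its passes costs $n\tilde d$ operations instead of $nd+\tilde d$.

The other approach, taken by Villa, Rosasco, Mosci and Verri \cite{VRMV}, is to approximate the proximity operator by an inner loop. Their main result \cite[Theorem 2]{VRMV} gives the error bound $C/m^2$ if the inner error at iteration $m$ is at most $\epsilon_0m^{-\alpha}$, with $\alpha>4$. The constant $C$ depends on the groups and on $p$, and the inner work is not estimated. It can be large: even with a single active group, their cyclic projection scheme has error proportional to $1/(l+1)$ after $l$ steps.

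The general theory of inexact accelerated methods \cite{SLB,VSBV,AD,Salzo} now covers several error criteria and the convergence of the iterates, but it does not provide an inner loop of bounded length. Li and Wang \cite{LW} recently obtained the total complexity $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ for conic polyhedral penalties, with a constant governed by a quadratic growth modulus. The latent penalty is in general not polyhedral if $p<\infty$. For $p=2$, its proximity operator can be computed in finitely many steps when the groups are nested \cite{YB}. It can also be approximated by ADMM at a linear rate, which depends on error bound constants of the instance \cite{ZLT}. We know of no earlier bound for this penalty in which neither the rate nor the number of passes per gradient evaluation deteriorates with the overlap.

We obtain such a bound by changing the inner problem. An optimal latent decomposition can always be chosen without cancellations. As a consequence, a strongly convex function of the latent variables can be added to the inner problem at the price of $\nor{x^*}^2$, whatever the overlap. The modified problem is well conditioned, and its errors can be charged to the progress of the outer iteration. This leads to two improvements of \cite[Theorem 2]{VRMV}.

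Theorem \ref{thm:random} gives the expected error $24\sigma\nor{x^*}^2/m^2$ with four random passes over the groups per iteration. For $p\in\{2,\infty\}$ the expected cost of accuracy $\varepsilon$ is thus
\[
O\big((nd+\tilde d)(1+\nor{x^*}\sqrt{\sigma/\varepsilon}\,)\big),
\]
with no logarithmic factor. For $p=2$ the method stores one scalar per group in place of the latent variables. Theorem \ref{thm:det} concerns a deterministic method which needs only $O(n+d)$ working memory for every $p$. It has the same rate, with an absolute constant, and makes $O(\log^{7/2}(2\Delta))$ passes per iteration.

Several of our tools are known. The outer iteration follows Nesterov and Tseng \cite{Nes,Tseng}. The contraction estimate for random block updates is of the type in \cite{RT}, and the extrapolation that compensates for their lag is inspired by \cite{FR}. Counting gradients and inner steps separately is the idea of gradient sliding \cite{LO}; see \cite{Iva} for coordinate descent as inner solver, and \cite{CJJS} for inner solves of constant relative accuracy. The deterministic method uses an $\ell_a$ norm with $a$ close to $1$, as in \cite{NY}. It treats a coupled regularizer by alternating steps, as in \cite{She}, and keeps an invariant through small multiplicative changes, as do solvers for positive linear programs \cite{AK}.

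Section \ref{sec:problem} states the problem and the decomposition property. In Section \ref{sec:algo} we describe the outer iteration (Subsection \ref{sec:outer}) and the two inner loops (Subsections \ref{sec:random} and \ref{sec:det}). We prove the two theorems in Subsection \ref{sec:conv}, and compare with replication in Subsection \ref{sec:repl}. The Appendix bounds the arithmetic cost of a deterministic pass.\\

\noindent{\bf Notation}. We write $\nor{\cdot}_p$ for the $\ell_p$ norm, $\nor{\cdot}$ for the euclidean norm, and $q$ for the exponent conjugate to $p$. Inequalities between vectors, the modulus, the positive part $(\cdot)_+$, the maximum $\vee$ and the minimum $\wedge$ are understood entrywise. We set $S_m=m(m+1)/2$ and $\theta_m=2/(m+1)$.

\section{Group-wise selection with overlap}\label{sec:problem}

Let $\cG=\{G_r\}_{r=1}^B$ be a family of nonempty sets covering $\{1,\dots,d\}$, and put
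\[
\tilde d=\sum_{r=1}^B|G_r|,\qquad \Delta=\max_j|\{r: j\in G_r\}|.
\]
Let $P_r:\R^d\to\R^{G_r}$ be the restriction to $G_r$, and $P=(P_1,\dots,P_B)$. A latent vector $v=(v_r)_r\in\prod_r\R^{G_r}$ has entries $v_{rj}$, and $(P^*v)_j=\sum_{r:j\in G_r}v_{rj}$. For $p\in(1,\infty]$ the latent group lasso penalty is the norm
\[
\Omega(x)=\min\{R(v): P^*v=x\},\qquad R(v)=\sum_{r=1}^B\nor{v_r}_p .
\]
It satisfies $\Omega\le\nor{\cdot}_1$. It should not be confused with the overlapping group lasso penalty $\sum_r\nor{P_rx}_p$, which we do not consider. Given a nonzero $\Psi\in\R^{n\times d}$, $y\in\R^n$ and $\tau>0$, the problem of \cite{VRMV} is
\begin{equation}\label{GSO}\tag{GSO-$p$}
\min_{x\in\R^d}\cE(x),\qquad \cE(x)=\frac1n\nor{\Psi x-y}^2+2\tau\Omega(x).
\end{equation}
We denote by $x^*$ any minimizer. We write $\cE=2F$, where $F=f+\tau\Omega$ and $f(x)=\frac1{2n}\nor{\Psi x-y}^2$. The gradient of $f$ is Lipschitz continuous with constant $\sigma=\nor{\Psi^T\Psi}/n$.

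The following elementary property is the reason why the overlap disappears from our rates.

\begin{lemma}\label{lem:dec}
For every $x\in\R^d$ there is a latent vector $v^x$ such that $P^*v^x=x$, $R(v^x)=\Omega(x)$, and
\[
\sum_{r:j\in G_r}|v^x_{rj}|=|x_j|\qquad\text{for all } j.
\]
In particular $\nor{v^x}\le\nor{x}$.
\end{lemma}
\begin{proof}
Take an optimal decomposition $v$ of $x$ and let $t_j=\sum_r|v_{rj}|$, so that $t_j\ge|x_j|$. Set $v^x_{rj}=x_j|v_{rj}|/t_j$, or $v^x_{rj}=0$ if $t_j=0$. Then $P^*v^x=x$ and the displayed identity holds. Since $|v^x|\le|v|$, we also have $R(v^x)\le R(v)$.
\end{proof}

\section{Proximal algorithms with a bounded inner loop}\label{sec:algo}

Both algorithms keep a vector $g\in\R^d$, which accumulates negative gradients, and a scalar $A\ge0$, which accumulates the weight of the penalty. The inner loop tracks a regularized version of $\mathrm{prox}_{A\Omega}(g)$, and always resumes from its previous state.

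\subsection{The outer iteration}\label{sec:outer}

We use the standard estimate behind accelerated methods \cite{Nes,Tseng}, in a form which assumes nothing about how the auxiliary points are produced.

\begin{lemma}\label{lem:acc}
Let $\varphi$ be convex with $L$-Lipschitz gradient. Given arbitrary points $x^0$, $(c^i)_{i\ge0}$ and $(u^i)_{i\ge1}$, set
\[
h^i=(1-\theta_i)x^{i-1}+\theta_ic^{i-1},\qquad x^i=(1-\theta_i)x^{i-1}+\theta_iu^i .
\]
Then $S_mx^m=\sum_{i=1}^miu^i$, and
\[
S_m\varphi(x^m)\le\sum_{i=1}^m\Big(i\big[\varphi(h^i)+\scal{\nabla\varphi(h^i)}{u^i-h^i}\big]+L\nor{u^i-c^{i-1}}^2\Big).
\]
\end{lemma}
\begin{proof}
Let $\ell$ be the tangent affine function to $\varphi$ at $h^i$. Since $x^i-h^i=\theta_i(u^i-c^{i-1})$ and $\ell\le\varphi$,
\[
\varphi(x^i)\le \ell(x^i)+\tfrac L2\nor{x^i-h^i}^2\le(1-\theta_i)\varphi(x^{i-1})+\theta_i\ell(u^i)+\tfrac L2\theta_i^2\nor{u^i-c^{i-1}}^2 .
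\]
Multiply by $S_i$ and sum, using $S_i(1-\theta_i)=S_{i-1}$, $S_i\theta_i=i$ and $S_i\theta_i^2\le2$. The same identities give the formula for $x^m$.
\end{proof}

The randomized method is Algorithm \ref{alg:random}. Its inner state $\xi$ and the update of a group are defined in the next subsection.

\begin{algorithm}[!ht]
\caption{Randomized method for GSO-$p$}\label{alg:random}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x^0=z^0=g=0$, $A=0$, $\xi^0=0$
\FOR{$m=1,2,\dots$}
\STATE $h^m=(1-\theta_m)x^{m-1}+\theta_mz^{m-1}$
\STATE $g\leftarrow g-\frac{m}{6\sigma}\nabla f(h^m)$, \quad $A\leftarrow A+\frac{m\tau}{6\sigma}$
\STATE Starting from $\xi^{m-1}$, update in turn $4B$ groups, drawn independently and uniformly
\STATE Call $\xi^m$ the resulting state and $v^m$ its latent vector, and set $z^m=P^*v^m$
\STATE $x^m=(1-\theta_m)x^{m-1}+\theta_m\big(\frac32z^m-\frac12z^{m-1}\big)$
\ENDFOR
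\end{algorithmic}
\end{algorithm}

\subsection{The randomized inner loop}\label{sec:random}

\subsubsection{The update for general $p$}

Here the state is a latent vector, $\xi=v$, and the inner objective is
\begin{equation}\label{eq:Phi}
\Phi(\xi)=\tfrac12\nor{P^*v}^2-\scal{g}{P^*v}+AR(\xi)+\tfrac12\nor{v}^2 .
\end{equation}
Without the last term, minimizing $\Phi$ would amount to computing $\mathrm{prox}_{A\Omega}(g)$. To update group $r$ means to minimize $\Phi$ over the $r$-th block. With $z=P^*v$, the new block minimizes $\nor{\cdot}^2-\scal{P_r(g-z)+v_r}{\cdot}+A\nor{\cdot}_p$. By the Moreau decomposition, the update is
\begin{equation}\label{eq:update}
v_r\leftarrow\tfrac12(I-\pi_A)\big(P_r(g-z)+v_r\big),
\end{equation}
where $\pi_A$ is the projection onto the $\ell_q$ ball of radius $A$ in $\R^{G_r}$. This is the single-group projection used in \cite{VRMV}. It takes $O(|G_r|)$ operations for $p=2$, and also for $p=\infty$ \cite{Bru}. Keeping $z$ up to date has the same cost.

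\begin{lemma}\label{lem:contract}
Let $\xi'$ be obtained from $\xi$ by updating $4B$ groups, drawn independently and uniformly. Then
\[
\E\,\Phi(\xi')-\min\Phi\le\tfrac17\big(\Phi(\xi)-\min\Phi\big).
\]
\end{lemma}
\begin{proof}
Write $\Phi(\xi)=Q(v)+\sum_r\Phi^{(r)}(\xi_r)$, where $Q(v)=\frac12\nor{P^*v}^2-\scal{g}{P^*v}$. Each function $\Phi^{(r)}(\xi_r)-\frac12\nor{v_r}^2$ is convex. Let $\xi^*$ be a minimizer, with latent vector $v^*$, and put $s=v^*-v$. The map $P_r^*$ is an isometry. Hence moving the $r$-th block halfway to $\xi_r^*$ changes $\Phi$ by at most
\[
\tfrac12\scal{\nabla_rQ(v)}{s_r}+\tfrac18\nor{s_r}^2+\tfrac12\big(\Phi^{(r)}(\xi_r^*)-\Phi^{(r)}(\xi_r)\big)-\tfrac18\nor{s_r}^2 .
\]
The update of group $r$ does at least as well. By convexity of $Q$, the sum of these bounds over $r$ is at most $-\frac12(\Phi(\xi)-\min\Phi)$. So one random update multiplies the expected gap by at most $1-\frac1{2B}$. Finally, $(1-\frac1{2B})^{4B}\le e^{-2}<\frac17$.
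\end{proof}

\subsubsection{The update for $p=2$, without replication}

For $p=2$ the latent vector can be kept implicit, through the usual variational form of the penalty (see \cite{OJV}). A state is now a pair $\xi=(v,\lambda)$, where $\lambda\in\R^B_+$ and $v_r=0$ whenever $\lambda_r=0$. Its blocks are $\xi_r=(v_r,\lambda_r)$. We define $\Phi$ by \eqref{eq:Phi}, with
\[
R(\xi)=\sum_{r=1}^B\Big(\frac{\nor{v_r}^2}{2\lambda_r}+\frac{\lambda_r}2\Big),\qquad 0/0=0 .
\]
Each summand is convex in $\xi_r$. It is at least $\nor{v_r}$, with equality for $\lambda_r=\nor{v_r}$.

\begin{lemma}\label{lem:p2}
Let $A>0$ and $\lambda\in\R^B_+$, and set
\begin{equation}\label{eq:implicit}
\mu_r=\frac{\lambda_r}{\lambda_r+A},\qquad \zeta_j=\sum_{r:j\in G_r}\mu_r,\qquad \omega_j=\frac{g_j}{1+\zeta_j}.
\end{equation}
The minimizer of $\Phi(\cdot,\lambda)$ is given by $v_r=\mu_rP_r\omega$, and it satisfies $P^*v=g-\omega$. Suppose that $v$ is reset to this minimizer before the first update and after each update, and that the update of group $r$ is
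\begin{equation}\label{eq:update2}
\lambda_r\leftarrow\tfrac12\big((1+\mu_r)\nor{P_r\omega}-A\big)_+ .
\end{equation}
Then the conclusion of Lemma \ref{lem:contract} holds.
\end{lemma}
\begin{proof}
With $z=P^*v$, the optimality conditions in $v$ read $v_r=\mu_rP_r(g-z)$. Summing over the groups gives $z_j=\zeta_j(g_j-z_j)$, that is, $g-z=\omega$.

Now minimize $\Phi$ over the block $(v_r,\lambda_r)$. The new $v_r$ is given by \eqref{eq:update}, where $P_r(g-z)+v_r=(1+\mu_r)P_r\omega$. The new $\lambda_r$ is its norm, which is \eqref{eq:update2}. Resetting $v$ never increases $\Phi$. Thus each update does at least as well as the minimization over one block, and the proof of Lemma \ref{lem:contract} applies unchanged.
\end{proof}

In this version only $\lambda$ and $\zeta$ are stored. One pass over the groups recomputes $\zeta$ when $A$ changes. After that, the update \eqref{eq:update2} and the corresponding change of $\zeta$ take $O(|G_r|)$ operations.

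\subsection{The deterministic inner loop}\label{sec:det}

We now construct an inner loop which treats all groups simultaneously and stores no latent vector. Fix
\[
b=\max\{4,\lceil2\ln\Delta\rceil\},\qquad a=\frac b{b-1}\in\big(1,\tfrac43\big],\qquad c_0=\frac12-\frac1b\in\big[\tfrac14,\tfrac12\big).
\]
Define $N(v)\in\R^d_+$ by $N(v)_j=(\sum_{r:j\in G_r}|v_{rj}|^a)^{1/a}$. H\"older's inequality and $\Delta^{2/b}\le e$ give
\begin{equation}\label{eq:norms}
\tfrac13\nor{P^*v}^2\le\nor{N(v)}^2\le\Delta\nor v^2 .
\end{equation}
Moreover $|N(v)-N(v')|\le N(v-v')$, and $N(v^x)\le|x|$ by Lemma \ref{lem:dec}. The inner objective is now
\[
W(v)=J(v)+\tfrac12\nor{N(v)}^2,\qquad J(v)=\tfrac12\nor v^2-\scal g{P^*v}+AR(v).
\]
Let $v^*$ be its minimizer, and put $w^*=N(v^*)$. For $1<a\le2$, the function $\frac12\nor\cdot_a^2$ is $(a-1)$-strongly convex with respect to $\nor\cdot_a$ \cite{BCL}. Since $a-1\ge1/b$, we get
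\begin{equation}\label{eq:strong}
W(v)-\min W\ge\frac1{2b}\nor{N(v-v^*)}^2 .
\end{equation}

To decouple the groups we introduce one weight per variable. For $w\in\R^d_+$ let
\[
\mathcal L(v,w)=J(v)+\sum_{j=1}^d\chi(N(v)_j,w_j),\qquad \chi(t,s)=\tfrac1as^{2-a}t^a-c_0s^2 .
\]
Let $v(w)$ be the minimizer of $\mathcal L(\cdot,w)$, let $D(w)$ be the minimum value, and put $\nu(w)=N(v(w))$. The block $v_r(w)$ solves the single-group problem
\begin{equation}\label{eq:group}
\min_{t\in\R^{G_r}}\ \sum_{j\in G_r}\Big(\tfrac12t_j^2+\tfrac1aw_j^{2-a}|t_j|^a-g_jt_j\Big)+A\nor t_p .
\end{equation}
It vanishes if and only if $\nor{P_rg}_q\le A$. So, as in \cite{VRMV}, only the active groups require any computation.

\begin{definition}
A \emph{sweep} at $w$ with tolerance $\epsilon\ge0$ returns $N(\tilde v)$ and $P^*\tilde v$, for some $\tilde v$ such that $|\tilde v|\ge|v(w)|$ and $\nor{\tilde v-v(w)}_1\le\epsilon$.
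\end{definition}

Both outputs can be accumulated one group at a time, so a sweep needs $O(d)$ memory. The next lemma shows that $D$ is a dual function for $W$.

\begin{lemma}\label{lem:dual}
For every latent vector $v$ and every $w\in\R^d_+$,
\begin{equation}\label{eq:gap}
W(v)-D(w)\ge\tfrac14\nor{N(v)-w}^2,\qquad W(v(w))-D(w)\le\tfrac12\nor{\nu(w)-w}^2 .
\end{equation}
Moreover $v(w^*)=v^*$.
\end{lemma}
\begin{proof}
For $s,t\ge0$, the weighted inequality of arithmetic and geometric means gives
\begin{align*}
\tfrac12t^2-\chi(t,s)-\tfrac12(t-s)^2&=ts-\tfrac1as^{2-a}t^a-\tfrac1bs^2\le0,\\
\tfrac12t^2-\chi(t,s)-c_0(t-s)^2&=\tfrac ta\big[(a-1)t+(2-a)s-t^{a-1}s^{2-a}\big]\ge0 .
\end{align*}
Therefore $\frac14\nor{N(v)-w}^2\le W(v)-\mathcal L(v,w)\le\frac12\nor{N(v)-w}^2$, which implies \eqref{eq:gap}. It also shows that $W(v)-\mathcal L(v,w^*)=O(\nor{v-v^*}^2)$. The convex functions $W$ and $\mathcal L(\cdot,w^*)$ thus have the same directional derivatives at $v^*$, and $v^*$ minimizes both.
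\end{proof}

We need two properties of the map $\nu$. The first one controls every coordinate separately. Its proof is the lattice argument of Topkis \cite{Top}.

\begin{lemma}\label{lem:nu}
Let $w,w'\in\R^d_+$.
\begin{itemize}
\item[(i)] If $w'\ge\rho w$ with $0<\rho\le1$, then $\nu(w')\le\rho^{2-b}\nu(w)$.
\item[(ii)] $\nor{\nu(w)-w^*}\le2\Delta^2\nor{w-w^*}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) After changing signs we may assume $g\ge0$, and then the solutions of \eqref{eq:group} are nonnegative. Fix $r$, and put $t=v_r(w)$ and $t'=\rho^{b-2}v_r(w')$. Let $Q$ be the objective in \eqref{eq:group}. Since $(b-2)(a-1)=2-a$, rescaling shows that $t'$ minimizes, over $s\ge0$,
\[
\widehat Q(s)=\sum_{j\in G_r}\Big(\tfrac12\rho^{2-b}s_j^2+\tfrac1a(w'_j/\rho)^{2-a}s_j^a-g_js_j\Big)+A\nor s_p .
\]
On the orthant, $\widehat Q-Q$ is nondecreasing in every coordinate. We also have
\[
\nor{t\vee t'}_p+\nor{t\wedge t'}_p\le\nor t_p+\nor{t'}_p .
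\]
Indeed, for $p<\infty$ the $p$-th powers of the two terms have the same sum on both sides, they are further apart on the left, and the $p$-th root is concave. The case $p=\infty$ follows by taking the limit. Consequently
\[
Q(t\vee t')+\widehat Q(t\wedge t')\le Q(t)+\widehat Q(t').
\]
As $t'$ minimizes $\widehat Q$ and $t$ is the unique minimizer of $Q$, we get $t\vee t'=t$. Hence $t'\le t$, which proves (i).

(ii) Put $v=v(w)$, $\nu=\nu(w)$, $X=|w-w^*|$ and $Y=|\nu-w^*|$. The functions $\mathcal L(\cdot,w)$ and $\mathcal L(\cdot,w^*)$ are $1$-strongly convex, with minimizers $v$ and $v^*$. Adding the two resulting inequalities gives
\[
\nor{v-v^*}^2\le\sum_j\tfrac1a\big(w_j^{2-a}-(w_j^*)^{2-a}\big)\big((w_j^*)^a-\nu_j^a\big).
\]
The $j$-th term is positive only if $w_j^*$ lies strictly between $w_j$ and $\nu_j$. In that case $w_j^*>0$ and $|w_j^{2-a}-(w_j^*)^{2-a}|\le(w_j^*)^{1-a}X_j$. If $\nu_j<w_j^*$, the term is at most $X_jY_j$. If $w_j<w_j^*<\nu_j$, then $X_j\le w_j^*$, and the term is at most
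\[
X_jY_j(\nu_j/w_j^*)^{a-1}\le X_jY_j(1+Y_j/X_j)^{1/2}.
\]
Using \eqref{eq:norms} and the Cauchy--Schwarz inequality, we obtain
\[
\nor Y^2\le\Delta\nor{v-v^*}^2\le\Delta\nor Y\big(\nor X^2+\nor X\nor Y\big)^{1/2}.
\]
So either $\nor Y\le\nor X$, or $\nor Y^2\le2\Delta^2\nor X\nor Y$. Both cases give (ii).
\end{proof}

Algorithm \ref{alg:inner} is a damped iteration for the equation $w=\nu(w)$. It lowers weights more slowly than it raises them, because lowering one weight can increase other coordinates of $\nu$.

\begin{algorithm}[!ht]
\caption{Reweighting}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Given:} $g$, $A$, previous weights $\bar w\in\R^d_+$, and a tolerance $\epsilon\ge0$ for the sweeps
\STATE \textbf{Let:} $\beta_+=1/(4b)$, $\beta_-=1/(8b^2)$
\STATE Sweep at $\bar w$ to get $(\tilde\nu,\tilde z)$, and set $w^0=\bar w\vee\tilde\nu$
\FOR{$l=0,1,\dots$}
\STATE Sweep at $w^l$ to get $(\tilde\nu,\tilde z)$
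\STATE \textbf{if} $\nor{\tilde\nu-w^l}\le\frac14\nor{\tilde\nu-\bar w}+19b\epsilon$ \textbf{then return} $(w^l,\tilde z)$
\STATE $w^{l+1}=w^l+\beta_+(\tilde\nu-w^l)_+-\beta_-(w^l-\tilde\nu)_+$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
For every input, Algorithm \ref{alg:inner} stops after at most $257b^3$ sweeps. The weights $w$ it returns satisfy
\begin{equation}\label{eq:exit}
W(v(w))-D(w)\le\tfrac1{16}\nor{\nu(w)-\bar w}^2+400b^2\epsilon^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Theta_l=\nor{\nu(w^l)-w^l}$. The sweep at $w^l$ gives $\tilde\nu\ge\nu(w^l)$ and $\nor{\tilde\nu-\nu(w^l)}\le\epsilon$. If the test succeeds at step $l$, then $\Theta_l\le\frac14\nor{\nu(w^l)-\bar w}+20b\epsilon$, and \eqref{eq:exit} follows from \eqref{eq:gap}. If it fails, then
\begin{equation}\label{eq:fail}
\Theta_l>\tfrac14\nor{\nu(w^l)-\bar w}+18b\epsilon .
\end{equation}
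For a step at which it fails, write $w=w^l$, $w^+=w^{l+1}$ and $\nu=\nu(w)$. Each coordinate of the update is nondecreasing and $\beta_+$-Lipschitz in $\tilde\nu_j$. Hence
\[
w^+=w+s+s',\qquad s_j=\beta_j(\nu_j-w_j),\qquad s'\ge0,\qquad\nor{s'}\le\beta_+\epsilon,
\]
where $\beta_j=\beta_+$ if $\nu_j>w_j$, and $\beta_j=\beta_-$ otherwise. Put $\rho=1-\beta_-$. Then $w^+\ge\rho w$, and
\[
\rho^{-b}\le\big(1-\tfrac1{8b}\big)^{-1}\le1+\beta_+ .
\]

\emph{Step 1: $\nu(w^l)\le2w^l$ for all $l$.} Lemma \ref{lem:nu}(i) gives $\nu(w^0)\le\nu(\bar w)\le w^0$. Suppose that $\nu\le2w$. The same lemma gives $\nu(w^+)\le(1+\beta_+)\rho\,\nu$. If $\nu_j\le w_j$, it follows that $\nu(w^+)_j\le2\rho w_j\le2w_j^+$. If $w_j<\nu_j\le2w_j$, then
\[
2w_j^+\ge2(1-\beta_+)w_j+2\beta_+\nu_j\ge(1+\beta_+)\nu_j\ge\nu(w^+)_j .
\]

\emph{Step 2: the dual value increases.} Let $v=v(w)$ and $v^\sharp_{rj}=w_j^{2-a}|v_{rj}|^{a-1}\mathrm{sign}(v_{rj})$. Optimality of $v$ means that $-v^\sharp\in\partial J(v)$. The $\ell_b$ norm of $(v^\sharp_{rj})_r$ is $M_j=w_j^{2-a}\nu_j^{a-1}$. By H\"older's inequality, every latent vector $v'$ satisfies
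\[
J(v')\ge J(v)+\scal{v^\sharp}v-\sum_jM_jN(v')_j .
\]
Therefore, for every $w'\in\R^d_+$,
\[
D(w')\ge J(v)+\scal{v^\sharp}v-\sum_jH_j(w'_j),\qquad
H_j(u)=\sup_{t\ge0}\big(M_jt-\chi(t,u)\big)=\tfrac1bM_j^bu^{2-b}+c_0u^2,
\]
where the first term of $H_j$ is absent if $M_j=0$. Equality holds for $w'=w$, since the suprema are then attained at $t=\nu_j$.

Suppose that $w_j>0$. Then $M_j^b=w_j^b(\nu_j/w_j)^a$, and
\[
H_j'(w_j)=-2c_0U_j,\qquad U_j=w_j\big((\nu_j/w_j)^a-1\big).
\]
Since $0\le\nu_j/w_j\le2$, the number $U_j$ is $\nu_j-w_j$ times a factor in $[1,2]$. For $u\ge\rho w_j$ we have
\[
H_j''(u)=2c_0\big(1+(b-1)(\nu_j/w_j)^a(w_j/u)^b\big)\le2c_0\big(1+(b-1)2^{4/3}\tfrac{17}{16}\big)\le8c_0b .
\]
If $w_j=0$, then $\nu_j=0$ by Step 1, and $H_j(u)=c_0u^2$. The same conclusions then hold with $U_j=0$.

In all cases $U_js_j-2bs_j^2\ge\frac12\beta_-(\nu_j-w_j)^2$ and $|U_j-4bs_j|\le2|\nu_j-w_j|$. Taylor's formula now gives
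\begin{align}
D(w^+)-D(w)&\ge2c_0\sum_j\big(U_j(s_j+s_j')-2b(s_j+s_j')^2\big)\nonumber\\
&\ge2c_0\Big(\frac{\Theta_l^2}{16b^2}-\frac{\Theta_l\epsilon}{2b}-\frac{\epsilon^2}{8b}\Big)\ge\frac{\Theta_l^2}{64b^2}.\label{eq:ascent}
\end{align}
The last inequality uses $\epsilon\le\Theta_l/(18b)$, which follows from \eqref{eq:fail}.

\emph{Step 3: the number of sweeps.} Suppose that the test fails at steps $0,\dots,l$. By \eqref{eq:gap} we have $0\le\min W-D(w^i)\le\Theta_i^2/2$. By \eqref{eq:ascent}, each step then multiplies this gap by at most $1-1/(32b^2)$. Applying \eqref{eq:ascent} once more,
\begin{equation}\label{eq:decay}
\Theta_l^2\le64b^2\big(\min W-D(w^l)\big)\le32b^2e^{-l/(32b^2)}\Theta_0^2 .
\end{equation}
Let $Z=\nor{\bar w-w^*}+\epsilon$. Two applications of Lemma \ref{lem:nu}(ii) give
\[
\nor{w^0-w^*}\le3\Delta^2Z,\qquad\Theta_0\le3\Delta^2\nor{w^0-w^*}\le9\Delta^4Z .
\]
On the other hand, \eqref{eq:strong} and \eqref{eq:gap} give $\nor{\nu(w^l)-w^*}\le\sqrt b\,\Theta_l$. Together with \eqref{eq:fail}, this yields $Z\le(4+\sqrt b)\Theta_l\le2b\Theta_l$. Since $\Theta_l>0$, we conclude from \eqref{eq:decay} that
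\[
l\le32b^2\ln\big(10368\,b^4\Delta^8\big)\le256b^3 .
\]
Here we used $8\ln\Delta\le4b$, and $\ln(10368\,b^4)\le4b$ for $b\ge4$. The number of sweeps is therefore at most $256b^3+3$.
\end{proof}

Used directly in an accelerated method, this loop would put the factor $b$ of \eqref{eq:strong} into the rate. Algorithm \ref{alg:det} removes that factor by sliding \cite{LO}: after each evaluation of $\nabla f$, it makes $T$ accelerated steps on a euclidean proximal problem. Its parameter $\delta$ only sets the precision of the single-group problems \eqref{eq:group}, and $\delta=0$ corresponds to exact sweeps.

\begin{algorithm}[!ht]
\caption{Deterministic method for GSO-$p$, without replication}\label{alg:det}
\begin{algorithmic}
\STATE \textbf{Given:} $x^0\in\R^d$, $\eta\in(0,1]$, $\delta\ge0$
\STATE \textbf{Initialize:} $T=\lceil20\sqrt{b/\eta}\,\rceil$, $c^0=x^0$, $g=w=z_0=0$, $A=0$, $k=0$
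\FOR{$m=1,2,\dots$}
\STATE $h^m=(1-\theta_m)x^{m-1}+\theta_mc^{m-1}$, \quad $\bar z_0=0$
\FOR{$t=1,\dots,T$}
\STATE $k\leftarrow k+1$, \quad $e_t=(1-\theta_t)\bar z_{t-1}+\theta_tz_{k-1}$
\STATE $\gamma_k=\frac t{96b}\big(e_t-c^{m-1}+\frac m{2\sigma}\nabla f(h^m)\big)$, \quad $\kappa_k=\frac t{96b}\cdot\frac{m\tau}{2\sigma}$
\STATE $g\leftarrow g-\gamma_k$, \quad $A\leftarrow A+\kappa_k$, \quad $\epsilon_k=\delta^2/\big(50bk^2(\delta+\nor{\gamma_k}_\infty+\kappa_k)\big)$
\STATE $(w,z_k)\leftarrow$ output of Algorithm \ref{alg:inner} for $(g,A,w,\epsilon_k)$
\STATE $\bar z_t=(1-\theta_t)\bar z_{t-1}+\theta_tz_k$
\ENDFOR
\STATE $u^m=\bar z_T$, \quad $c^m=S_T^{-1}\sum_{t=1}^Tte_t$, \quad $x^m=(1-\theta_m)x^{m-1}+\theta_mu^m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}\label{sec:conv}

We begin with the randomized method.

\begin{theorem}\label{thm:random}
Let $\cG$ be any family of groups and $p\in(1,\infty]$. Each iteration of Algorithm \ref{alg:random} uses one gradient of $f$ and $4B$ single-group updates \eqref{eq:update}, and for every $m\ge1$
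\[
\E\,\cE(x^m)-\cE(x^*)\le\frac{24\,\sigma\nor{x^*}^2}{m(m+1)} .
\]
For $p\in\{2,\infty\}$, the expected cost of an iteration is one gradient and $O(\tilde d)$ further operations. For $p=2$, the same statements hold with the update \eqref{eq:update2}, and the working memory is then $O(n+d+B)$.
\end{theorem}
\begin{proof}
A uniformly drawn group has expected size $\tilde d/B$. The statements about cost and memory therefore follow from Subsection \ref{sec:random}. The proof of the rate is the same for the two kinds of state.

Let $\Phi_i$ be the function \eqref{eq:Phi} at iteration $i$, and let $\Phi_0$ correspond to $g=0$ and $A=0$. Then
\[
\ell_i(\xi):=\Phi_i(\xi)-\Phi_{i-1}(\xi)=\frac i{6\sigma}\big(\scal{\nabla f(h^i)}{P^*v}+\tau R(\xi)\big).
\]
Write $\Phi_i^*=\min\Phi_i$, and consider the nonnegative gaps
\[
\Gamma_i=\Phi_i(\xi^i)-\Phi_i^*,\qquad\Gamma_i'=\Phi_i(\xi^{i-1})-\Phi_i^*,\qquad\Xi_i=\Phi_{i-1}(\xi^i)-\Phi_{i-1}^* .
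\]
We have $\Phi_0^*=\Gamma_0=0$, and $\E\,\Gamma_i'\ge7\,\E\,\Gamma_i$ by Lemmas \ref{lem:contract} and \ref{lem:p2}. By definition,
\[
\ell_i(\xi^i)=\Phi_i^*-\Phi_{i-1}^*+\Gamma_i-\Xi_i,\qquad\ell_i(\xi^{i-1})=\Phi_i^*-\Phi_{i-1}^*+\Gamma_i'-\Gamma_{i-1}.
\]
It follows that
\begin{equation}\label{eq:onestep}
\E\big[\tfrac32\ell_i(\xi^i)-\tfrac12\ell_i(\xi^{i-1})\big]\le\E\big[\Phi_i^*-\Phi_{i-1}^*-2(\Gamma_i-\Gamma_{i-1})-\tfrac32(\Xi_i+\Gamma_{i-1})\big].
\end{equation}
The function $\Phi_{i-1}(\xi)-\frac12\nor{P^*v}^2$ is convex. If $\hat z$ is the value of $P^*v$ at a minimizer of $\Phi_{i-1}$, we thus have
\[
\Xi_i+\Gamma_{i-1}\ge\tfrac12\nor{z^i-\hat z}^2+\tfrac12\nor{z^{i-1}-\hat z}^2\ge\tfrac14\nor{z^i-z^{i-1}}^2 .
\]
Summing \eqref{eq:onestep} gives
\begin{equation}\label{eq:sum}
\E\sum_{i=1}^m\Big(\tfrac32\ell_i(\xi^i)-\tfrac12\ell_i(\xi^{i-1})+\tfrac38\nor{z^i-z^{i-1}}^2\Big)\le\E\,\Phi_m^* .
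\end{equation}
Evaluate $\Phi_m$ at the decomposition of $x^*$ given by Lemma \ref{lem:dec}, with $\lambda_r=\nor{v_r}$ for the second kind of state. This shows that
\begin{equation}\label{eq:comp}
6\sigma\Phi_m^*\le\sum_{i=1}^mi\big(\scal{\nabla f(h^i)}{x^*}+\tau\Omega(x^*)\big)+6\sigma\nor{x^*}^2 .
\end{equation}

Next apply Lemma \ref{lem:acc} to $f$, with $c^i=z^i$ and $u^i=\frac32z^i-\frac12z^{i-1}$. Since $z^0=0$,
\[
S_mx^m=\sum_{i=1}^{m-1}\big(i-\tfrac12\big)z^i+\tfrac32mz^m .
\]
These coefficients are nonnegative, $\Omega$ is a norm, $\Omega(z^i)\le R(\xi^i)$, and $R(\xi^0)=0$. Hence
\[
S_m\Omega(x^m)\le\sum_{i=1}^mi\big(\tfrac32R(\xi^i)-\tfrac12R(\xi^{i-1})\big).
\]
Also $\sigma\nor{u^i-z^{i-1}}^2=6\sigma\cdot\frac38\nor{z^i-z^{i-1}}^2$. Lemma \ref{lem:acc} therefore gives
\[
S_mF(x^m)\le\sum_{i=1}^mi\big(f(h^i)-\scal{\nabla f(h^i)}{h^i}\big)+6\sigma\sum_{i=1}^m\Big(\tfrac32\ell_i(\xi^i)-\tfrac12\ell_i(\xi^{i-1})+\tfrac38\nor{z^i-z^{i-1}}^2\Big).
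\]
Take expectations, and use \eqref{eq:sum}, \eqref{eq:comp} and the convexity of $f$. We obtain $S_m\,\E F(x^m)\le S_mF(x^*)+6\sigma\nor{x^*}^2$. This is the claim, since $\cE=2F$.
\end{proof}

For the deterministic method, we first show that the successive outputs of Algorithm \ref{alg:inner} satisfy a cumulative version of the inequality which characterizes a proximal step.

\begin{lemma}\label{lem:tele}
In Algorithm \ref{alg:det}, for every $K\ge1$ and $x\in\R^d$,
\[
\sum_{k=1}^K\Big(\scal{\gamma_k}{z_k-x}+\kappa_k\big(\Omega(z_k)-\Omega(x)\big)+\frac1{48b}\nor{z_k-z_{k-1}}^2\Big)\le\nor x^2+\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $W_k$ be the inner objective at the $k$-th call, and $w^{(k)}$ the weights returned. Let $v^{(k)}$ and $D_k$ be the corresponding values of $v(w)$ and $D(w)$. For $k=0$ we take $g=0$, $A=0$ and $w^{(0)}=0$, so that $v^{(0)}=0$ and $D_0=0$. Define
\[
\Gamma_k=W_k(v^{(k)})-D_k,\qquad\Xi_k=W_{k-1}(v^{(k)})-D_{k-1}.
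\]
These numbers are nonnegative, and $\Gamma_0=0$. With $\hat z_k=P^*v^{(k)}$ we have
\begin{equation}\label{eq:id}
\scal{\gamma_k}{\hat z_k}+\kappa_kR(v^{(k)})=(W_k-W_{k-1})(v^{(k)})=D_k-D_{k-1}-(\Xi_k-\Gamma_k).
\end{equation}
By \eqref{eq:gap}, $\Xi_k\ge\frac14\nor{N(v^{(k)})-w^{(k-1)}}^2$. So \eqref{eq:exit} gives $\Gamma_k\le\frac14\Xi_k+400b^2\epsilon_k^2$, and hence
\[
\Xi_k-\Gamma_k\ge\tfrac12(\Xi_k+\Gamma_k)-600b^2\epsilon_k^2 .
\]
Apply \eqref{eq:strong} to $W_{k-1}$ at $v^{(k)}$ and at $v^{(k-1)}$. Using \eqref{eq:norms} and $D_{k-1}\le\min W_{k-1}$, we get
\[
\Xi_k+\Gamma_{k-1}\ge\frac1{12b}\nor{\hat z_k-\hat z_{k-1}}^2 .
\]
Since $\sum_{k=1}^K\Gamma_k\ge\sum_{k=1}^K\Gamma_{k-1}$, summing \eqref{eq:id} yields
\[
\sum_{k=1}^K\Big(\scal{\gamma_k}{\hat z_k}+\kappa_k\Omega(\hat z_k)+\frac1{24b}\nor{\hat z_k-\hat z_{k-1}}^2\Big)\le D_K+600b^2\sum_{k=1}^K\epsilon_k^2 .
\]
By Lemma \ref{lem:dec},
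\[
D_K\le W_K(v^x)\le\sum_{k=1}^K\big(\scal{\gamma_k}x+\kappa_k\Omega(x)\big)+\nor x^2 .
\]
It remains to replace $\hat z_k$ by $z_k$. We have $\nor{z_k-\hat z_k}_1\le\epsilon_k$, $\Omega\le\nor\cdot_1$, and
\[
\nor{z_k-z_{k-1}}^2\le2\nor{\hat z_k-\hat z_{k-1}}^2+4\epsilon_k^2+4\epsilon_{k-1}^2,
\]
where $\epsilon_0=0$. The error terms therefore add up to at most
\[
\sum_{k\ge1}\Big(601b^2\epsilon_k^2+(\nor{\gamma_k}_\infty+\kappa_k)\epsilon_k\Big)\le\delta^2\sum_{k\ge1}\Big(\frac{601}{2500k^4}+\frac1{200k^2}\Big)\le\delta^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:det}
Let $\cG$ be any family of groups, $p\in(1,\infty]$, $x^0\in\R^d$, $\eta\in(0,1]$ and $\delta\ge0$. For every $m\ge1$, Algorithm \ref{alg:det} satisfies
\[
\cE(x^m)-\cE(x^*)\le\frac{4\sigma}{m(m+1)}\Big(\nor{x^0-x^*}^2+\eta\big(\nor{x^*}^2+\delta^2\big)\Big).
\]
Its working memory is $O(n+d)$. Each iteration uses one gradient of $f$ and at most
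\[
257b^3T=O\big(\eta^{-1/2}\log^{7/2}(2\Delta)\big)
\]
sweeps, where the implied constant is absolute.
\end{theorem}
\begin{proof}
The number of sweeps is given by Lemma \ref{lem:inner}. The algorithm stores a fixed number of vectors in $\R^d$ and $\R^n$, since $c^m$ can be computed as a running sum.

Fix an iteration $i$, and set
\[
Q(x)=\tfrac12\nor{x-c^{i-1}}^2,\qquad\psi_i(x)=\frac i{2\sigma}\big(\scal{\nabla f(h^i)}x+\tau\Omega(x)\big).
\]
Apply Lemma \ref{lem:acc} to $Q$ and the loop over $t$, in which $k=(i-1)T+t$. By convexity of $\psi_i$,
\[
S_T(Q+\psi_i)(u^i)\le\sum_{t=1}^T\Big(t\big[Q(e_t)+\scal{\nabla Q(e_t)}{z_k-e_t}+\psi_i(z_k)\big]+\nor{z_k-z_{k-1}}^2\Big).
\]
Since $Q(e_t)+\scal{\nabla Q(e_t)}{x^*-e_t}=Q(x^*)-\frac12\nor{x^*-e_t}^2$, the $t$-th summand equals
\[
t\big[(Q+\psi_i)(x^*)-\tfrac12\nor{x^*-e_t}^2\big]+V_k,
\]
where
\[
V_k=96b\Big(\scal{\gamma_k}{z_k-x^*}+\kappa_k\big(\Omega(z_k)-\Omega(x^*)\big)\Big)+\nor{z_k-z_{k-1}}^2 .
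\]
By Jensen's inequality, $\sum_tt\nor{x^*-e_t}^2\ge S_T\nor{x^*-c^i}^2$. Consequently
\begin{equation}\label{eq:prox}
\psi_i(u^i)-\psi_i(x^*)+\tfrac12\nor{u^i-c^{i-1}}^2\le\tfrac12\nor{x^*-c^{i-1}}^2-\tfrac12\nor{x^*-c^i}^2+\frac1{S_T}\sum_{k=(i-1)T+1}^{iT}V_k .
\end{equation}

Now apply Lemma \ref{lem:acc} to $f$ and the outer loop. By convexity of $f$ and $\Omega$, the quantity $S_m(F(x^m)-F(x^*))$ is at most $2\sigma$ times the sum over $i\le m$ of the left side of \eqref{eq:prox}. Lemma \ref{lem:tele} then gives
\begin{equation}\label{eq:final}
S_m\big(F(x^m)-F(x^*)\big)\le\sigma\nor{x^0-x^*}^2+\frac{2\sigma}{S_T}\Big(96b\big(\nor{x^*}^2+\delta^2\big)-\sum_{k=1}^{mT}\nor{z_k-z_{k-1}}^2\Big).
\end{equation}
Since $192b/S_T\le384b/T^2\le\eta$, the theorem follows.
\end{proof}

For comparison, FISTA with the exact proximity operator has the bound $4\sigma\nor{x^0-x^*}^2/(m+1)^2$ \cite[Theorem 4.4]{BT}. Note also that no difficult problem is hidden in the sweeps: for $\delta>0$, each of them takes $O(\tilde d)$ operations times a squared logarithm (Proposition \ref{prop:cost}).

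\subsection{The replicates formulation}\label{sec:repl}

The replication strategy applies FISTA to $f(P^*v)+\tau R(v)$, with step $1/\tilde\sigma$, where $\tilde\sigma=\nor{P\Psi^T\Psi P^*}/n\le\Delta\sigma$; see \cite[Algorithm 4]{VRMV}. One iteration uses one gradient and one pass over the groups. Starting from $v^0=0$, the bound just quoted and Lemma \ref{lem:dec} give the error $4\Delta\sigma\nor{x^*}^2/(m+1)^2$. The factor $\Delta$ cannot be removed, even when all variables belong to the same number of groups.

\begin{proposition}\label{prop:repl}
For all $\Delta\ge2$ and $m\ge1$ there is an instance with $p=2$, in which every variable belongs to $\Delta$ groups and the minimizer $x^*$ is unique and nonzero, such that FISTA on the replicates, started at zero, satisfies
\[
\cE(P^*v^m)-\cE(x^*)\ge\frac{\sigma\nor{x^*}^2}4\min\Big\{1,\frac\Delta{m(m+1)}\Big\}.
\]
\end{proposition}
\begin{proof}
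Let $\mu$ be the minimum in the statement. Take $n=d=\Delta+1$, let $\cG$ consist of all pairs of variables, and let $\tau=4$. Choose a diagonal $\Psi$ and a vector $y$ so that
\[
f(x)=\frac\mu2\sum_{j=1}^2\Big(x_j-1-\frac{2\sqrt2}\mu\Big)^2+\frac12\sum_{j=3}^dx_j^2 .
\]
Then $\sigma=1$, and $\tilde\sigma=\Delta$ because $P^*P=\Delta I$.

Consider a latent vector equal to $(h,h)$ on the group $\{1,2\}$ and to zero elsewhere, with $0\le h\le1$. At the corresponding point, $-\nabla f=(s,s,0,\dots,0)$ with $s=2\sqrt2+\mu(1-h)\le\tau$. A proximal gradient step therefore leaves the other groups at zero, and replaces $h$ by $h+\mu(1-h)/\Delta$. The value $h=1$ is a fixed point, so $x^*=(1,1,0,\dots,0)$. It is unique by strong convexity.

The extrapolation coefficients of FISTA lie in $[0,1]$. By induction, for $i\le m$ the iterate $v^i$ has the above form, with a value $t_i$ such that
\[
0\le t_i-t_{i-1}\le i\mu/\Delta,\qquad t_i\le\mu S_i/\Delta\le\tfrac12 .
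\]
Since $\Omega\ge\nor\cdot$, we have $\Omega(tx^*)=\sqrt2\,t$ for $t\ge0$. The error at iteration $m$ is thus $2\mu(1-t_m)^2\ge\mu/2$.
\end{proof}

In the worst case, then, replication needs of the order of $\sqrt\Delta$ times more iterations than Algorithm \ref{alg:random}, while the iterations of the two methods have the same cost up to a constant.

\section{Discussion}

The accelerated rate for the latent group lasso does not require computing the proximity operator with increasing accuracy. Once the inner problem is regularized, an inner loop of bounded length suffices, and the constant multiplying $\sigma\nor{x^*}^2/m^2$ depends neither on the groups nor on $p$ or $\tau$. The proofs of both rates use only that $f$ is convex with a $\sigma$-Lipschitz gradient and that a minimizer exists, so they also cover logistic regression. The rate in Theorem \ref{thm:random} remains valid if each $\nor\cdot_p$ is replaced by any norm which depends only on the moduli of the entries, with $\pi_A$ the projection onto the corresponding dual ball. This includes weighted groups.

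Our results concern modified nested schemes, and say nothing new about Algorithm 1 of \cite{VRMV} itself. They bound objective values, and we have not tested the methods numerically. The constants in Theorem \ref{thm:random} are small. Those in the sweep count of Theorem \ref{thm:det} are large, so its advantage over replication in the number of passes is asymptotic in $\Delta$. We do not know whether a deterministic method can do without the logarithmic factors.

\begin{thebibliography}{99}
\bibitem{AD} J.-F. Aujol and C. Dossal, \emph{Stability of over-relaxations for the forward-backward algorithm, application to FISTA}, SIAM J. Optim., 25 (2015).
\bibitem{AK} B. Awerbuch and R. Khandekar, \emph{Stateless distributed gradient descent for positive linear programs}, in Proc. STOC, 2008.
\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math., 115 (1994).
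\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009).
\bibitem{Bru} P. Brucker, \emph{An $O(n)$ algorithm for quadratic knapsack problems}, Oper. Res. Lett., 3 (1984).
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, \emph{RECAPP: Crafting a more efficient Catalyst for convex optimization}, in Proc. ICML, 2022.
\bibitem{FR} O. Fercoq and P. Richt\'arik, \emph{Accelerated, parallel, and proximal coordinate descent}, SIAM J. Optim., 25 (2015).
\bibitem{Iva} A. Ivanova, E. Vorontsova, D. Pasechnyuk, A. Gasnikov, P. Dvurechensky, D. Dvinskikh and A. Tyurin, \emph{Oracle complexity separation in convex optimization}, arXiv:2002.02706.
\bibitem{JOV} L. Jacob, G. Obozinski and J.-P. Vert, \emph{Group lasso with overlap and graph lasso}, in Proc. ICML, 2009.
\bibitem{LO} G. Lan and Y. Ouyang, \emph{Accelerated gradient sliding for structured convex optimization}, arXiv:1609.04905.
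\bibitem{LW} H. Li and X. Wang, \emph{A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth}, arXiv:2604.04551.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nes} Y. Nesterov, \emph{Smooth minimization of non-smooth functions}, Math. Program., 103 (2005).
\bibitem{OJV} G. Obozinski, L. Jacob and J.-P. Vert, \emph{Group lasso with overlaps: the latent group lasso approach}, arXiv:1110.0413.
\bibitem{RT} P. Richt\'arik and M. Tak\'a\v{c}, \emph{Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function}, Math. Program., 144 (2014).
\bibitem{Salzo} S. Salzo, \emph{The iterates of FISTA converge even under inexact computations and stochastic gradients}, arXiv:2511.12665.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, in Proc. NIPS, 2011.
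\bibitem{She} J. Sherman, \emph{Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow}, in Proc. STOC, 2017.
\bibitem{Top} D. M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res., 26 (1978).
\bibitem{Tseng} P. Tseng, \emph{Approximation accuracy, gradient methods, and error bound for structured convex optimization}, Math. Program., 125 (2010).
\bibitem{VRMV} S. Villa, L. Rosasco, S. Mosci and A. Verri, \emph{Proximal methods for the latent group lasso penalty}, arXiv:1209.0368; Comput. Optim. Appl., 58 (2014). Numbering refers to the arXiv version.
\bibitem{VSBV} S. Villa, S. Salzo, L. Baldassarre and A. Verri, \emph{Accelerated and inexact forward-backward algorithms}, SIAM J. Optim., 23 (2013).
\bibitem{YB} X. Yan and J. Bien, \emph{Hierarchical sparse modeling: a choice of two group lasso formulations}, Statist. Sci., 32 (2017).
\bibitem{ZLT} D. Zhang, Y. Liu and S. Davanloo Tajbakhsh, \emph{A first-order optimization algorithm for statistical learning with hierarchical sparsity structure}, arXiv:2001.03322.
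\end{thebibliography}

\appendix
\section{The cost of a sweep}

We count arithmetic operations, comparisons and real powers at unit cost.

\begin{proposition}\label{prop:cost}
Let $\delta>0$. Each sweep in the first $m$ iterations of Algorithm \ref{alg:det} can be performed with $O(d)$ memory and $O(\tilde d\Lambda^2)$ operations, where
\[
\Lambda=\log\Big(\frac{2m\tilde d}\eta\Big(1+\frac{\nor{x^0}+\nor{x^*}+\tau/\sigma}\delta\Big)\Big)
\]
and the implied constant depends only on $p$.
\end{proposition}
\begin{proof}
We first bound the numbers involved. The left side of \eqref{eq:final} is nonnegative, so
\[
\nor{z_k}^2\le k\sum_{i=1}^k\nor{z_i-z_{i-1}}^2\le k\Big(\tfrac12S_T\nor{x^0-x^*}^2+96b\big(\nor{x^*}^2+\delta^2\big)\Big).
\]
The points $e_t$, $c^i$ and $h^i$ are convex combinations of $x^0$ and the $z_k$. Optimality of $x^*$ and $\Omega\le\nor\cdot_1$ give $\nor{\nabla f(x^*)}_\infty\le\tau$, and hence $\nor{\nabla f(h)}_\infty/\sigma\le\nor{h-x^*}+\tau/\sigma$ for all $h$. With $\epsilon'=\epsilon_k/(2\tilde d)$, it follows that at each call $k\le mT$
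\[
\log\big(2+d(\nor g_1+A)/\epsilon'\big)=O(\Lambda).
\]
It suffices to compute $t^*=|v_r(w)|$ with error at most $\epsilon'$ in each entry, for every group with $\nor{P_rg}_q>A$. Adding $\epsilon'$ to each entry and restoring the signs of $g$ (with either sign where $g_j=0$) then gives an admissible $\tilde v$. Put $\phi_j(t)=t+w_j^{2-a}t^{a-1}$.

Let $p=\infty$. The optimality conditions of \eqref{eq:group} give $t_j^*=\min\{\lambda^*,\phi_j^{-1}(|g_j|)\}$, where $\lambda^*$ solves
\[
\sum_{j\in G_r}\big(|g_j|-\phi_j(\lambda)\big)_+=A .
\]
All these roots lie in $[0,\nor g_\infty]$, and each is found with $O(\Lambda)$ bisection steps.

Let $p<\infty$. For $\lambda>0$, let $t_j(\lambda)\in[0,|g_j|]$ solve
\[
\phi_j(t)+A(t/\lambda)^{p-1}=|g_j|,
\]
and put $\vartheta(\lambda)=\nor{t(\lambda)}_p/\lambda$. The function $t_j(\lambda)$ is nondecreasing, while $t_j(\lambda)/\lambda$ and $\vartheta(\lambda)$ are nonincreasing. For $\lambda^*=\nor{t^*}_p\in(0,\nor g_1]$, the optimality conditions give $t(\lambda^*)=t^*$ and $\vartheta(\lambda^*)=1$. We have the two error bounds
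\[
\nor{t(\lambda)-t^*}_\infty\le\lambda-\lambda^*\quad\text{for }\lambda\ge\lambda^*,\qquad
\nor{t(\lambda)-t^*}\le\sqrt d\,A\,|\vartheta(\lambda)^{p-1}-1|\quad\text{for }\lambda>0 .
\]
The first follows from the monotonicity properties. The second follows from strong convexity, because $t(\lambda)$ solves \eqref{eq:group} with $g$ replaced by $|g|$ and $A$ replaced by $A\vartheta(\lambda)^{p-1}$.

Now bisect on $\lambda\in[0,\nor g_1]$ until the interval is shorter than $\epsilon'/2$. Every midpoint tested is at least $\epsilon'/4$. At each of them, $O(\Lambda)$ bisection steps per coordinate give $t(\lambda)$ within $\epsilon'/2$, and $\vartheta(\lambda)$ within $c_p\min\{1,\epsilon'/(\sqrt dA)\}$, where $c_p>0$ is a small constant depending on $p$. If this does not determine the sign of $\vartheta(\lambda)-1$, the second bound shows that $t(\lambda)$ is within $\epsilon'/2$ of $t^*$, and we stop. If the sign is always determined, the first bound applies at the final right endpoint. In both cases the group costs $O(|G_r|\Lambda^2)$ operations.
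\end{proof}

\end{document}
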